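\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{ex}{Example}

\title{Multi-access Coded Caching with One File of Prefetched Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cyclic multi-access coded caching with $K$ users, $K$ caches, $N\le K$ files and access degree $L$. When $L$ divides $K-1$, Chen, Liu and Kang reach the rate $N-1$ with caches of size $\frac{K-1}{KL}$ that store only pieces of the XOR of all files. We ask how small the caches can be at this rate if they jointly hold at most one file of information. With $\Lambda=\min\{N,K/L\}$, the answer is $\frac1L\Lambda^{-(1+o(1))N/K}$ as $\Lambda$ and $K/N$ tend to infinity. For $N=2,3$ it is exactly $\max\{\frac{K-N+1}{KL},\frac1K\}$. For $N=4,5$ it is $\frac{K-4+o(1)}{KL}$ and $\frac{K-6+o(1)}{KL}$ as $K/L\to\infty$. Our schemes cache linear functions of the XOR. Our converses allow nonlinear placement and delivery, subject to the one-file constraint.
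\end{abstract}

\section{Introduction}
Coded caching \cite{MN} moves traffic from peak hours to off-peak hours. A server with $N$ files fills caches of size $M$ before the demands are known, and later serves $K$ users with one broadcast of size $R$. In the multi-access model of \cite{HKD}, the caches lie on a ring and each user reads $L$ consecutive ones.

Most work on this model uses uncoded placement. Reference \cite{RK} approaches it through index coding, and \cite{WWCC} determines the optimal rate under that restriction within a factor of two for $N\ge K$. Coded placement is useful when $N\le K$. For $L=1$, reference \cite{CFL} caches pieces of the parity file $F=W_1\oplus\dots\oplus W_N$. Reference \cite{NR} brings coded placement to the multi-access model, and achieves the optimal pair $(M,R)=(\frac1K,N-1)$ when $L\ge K-N+1$. Reference \cite{CLK} places pieces of $F$ cyclically and achieves $(\frac{K-1}{KL},N-1)$ whenever $L$ divides $K-1$.

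The scheme of \cite{CLK} has a property that the pair $(M,R)$ does not show. However many caches there are, one off-peak broadcast of $F$ fills them all. The two phases together therefore carry $N$ files, which is the least possible. We call a placement a \emph{unit placement} if the caches jointly hold at most one file of information. The cache size in \cite{CLK} does not depend on $N$, while the cut-set bound at this rate \cite{HKD,NR2} is only $M\ge1/\min\{K,N+L-1\}$.

In this paper, we ask for the least cache size at which a unit placement reaches the rate $N-1$. We have not found this question in the literature. We show that \cite{CLK} is optimal among unit placements for two files. As $N$ grows and $K\to\infty$ with $L$ fixed, the ``$1$'' in its numerator $K-1$ is replaced by $2$, $4$, $6$, and eventually by about $N\ln N$. The saving beyond $N-1$ comes from letting the server choose, after seeing the demands, the basis in which $F$ is split.

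\emph{Notations}: We write $[n]=\{1,\dots,n\}$. Indices of users and caches are taken modulo $K$. All constants in $O(\cdot)$ are absolute. A polymatroid on a finite set $\Omega$ is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. We write $h(A|U)=h(A\cup U)-h(U)$, and note that $h(\cdot|U)$ is again a polymatroid. An intersection over an empty index set is the whole space.

\section{System Model}
Throughout, $2\le N\le K$ and $1\le L\le K$. The files $W_1,\dots,W_N$ are independent and uniform on $\{0,1\}^B$. Cache $k$ holds a function $Z_k$ of the files, and user $k$ reads $Z_k,\dots,Z_{k+L-1}$. For a demand $d:[K]\to[N]$, the server broadcasts a function $X_d$ of the files. User $k$ must recover $W_{d(k)}$ from $d$, $X_d$ and its $L$ caches.

The pair $(M,R)$ is achievable if there are schemes with $B\to\infty$, caches of at most $MB+o(B)$ bits, broadcasts of at most $RB+o(B)$ bits, and vanishing error probability for every demand. Write $Z=(Z_1,\dots,Z_K)$. The schemes use a unit placement if
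\begin{equation}\label{unit}
H(Z)\le B+o(B).
\end{equation}
This holds whenever the caches are functions of $F$. Since $Z$ and $X_d$ determine the library when all files are requested, \eqref{unit} forces $R\ge N-1$. We define $M^*=M^*(N,K,L)$ as the infimum of the $M$ for which $(M,N-1)$ is achievable under \eqref{unit}.

\section{Main Results and Discussions}
We first state the behaviour of $M^*$ for large systems, and then sharper results for few files.

\begin{Theo}\label{large}
Let $\Lambda=\min\{N,K/L\}\ge3$. Then
\[
\frac KN\ln\frac1{LM^*}=\ln\Lambda+O\Big(\ln\ln\Lambda+\frac NK\ln\Lambda\Big).
\]
In particular, $M^*=\frac1L\Lambda^{-(1+o(1))N/K}$ as $\Lambda\to\infty$ and $K/N\to\infty$.
\end{Theo}

\begin{Theo}\label{few}
If $N\in\{2,3\}$, then
\[
M^*=\max\Big\{\frac{K-N+1}{KL},\frac1K\Big\}.
\]
If $N\in\{4,5\}$ and $K\ge(N-1)(L+1)$, then
\[
0\le KLM^*-\big(K-(2N-4)\big)\le\frac{12(L+1)}K.
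\]
\end{Theo}

Achievability is proved in Section IV and the converses in Section V. All our schemes cache linear functions of $F$, so both theorems also hold if the caches are required to be functions of $F$.

In the limit of Theorem \ref{large}, there is a transition at $K\asymp N\ln\Lambda$. If $K=o(N\ln\Lambda)$, each user needs a vanishing fraction of $F$, whereas in \cite{CLK} it reads almost all of $F$. If $K/(N\ln\Lambda)\to\infty$, then
\[
M^*=\frac{K-(1+o(1))N\ln\Lambda}{KL}.
\]
The overlap between neighbouring users enters through $\Lambda$: the logarithm stops growing with $N$ once $N$ exceeds $K/L$.

\begin{Rem}
The problem is related to Tverberg's theorem for linear spans \cite[Lemmas 1 and 2]{Patak}. Among more than $(N-1)b$ nonzero vectors in dimension $b$, there are $N$ disjoint subfamilies whose spans share a nonzero vector, and the bound is sharp. The annihilators of the $(N,1)$-systems of Section IV are families of equidimensional subspaces with no such subfamilies. Their total dimension can reach $(N-1)b$ in the same way. Our results show that it can be larger for $N\ge4$, and as large as $(1+o(1))bN\ln N$. A logarithmic loss, there in the rank, is also known for packing bases of polymatroids \cite{CCV}.
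\end{Rem}

\begin{Rem}
The lower bounds need \eqref{unit}. For instance, when $L=1$, the uncoded placement of \cite{YMA} reaches the rate $N-1$ with $M=O(1/N)$ for every $K$. For $L=1$ and $K/N\to\infty$, $N\to\infty$, Theorem \ref{large} gives $M^*=N^{-o(1)}$. Thus insisting on the least total traffic then costs a factor $N^{1-o(1)}$ in cache size.
\end{Rem}

\section{Proof of Theorems \ref{large} and \ref{few}: Achievability}
Let $E$ be a finite-dimensional vector space over a finite field of characteristic two. Let $V_1,\dots,V_p$ be subspaces, each of dimension $(1-c)\dim E$. We call them an \emph{$(N,g)$-system of deficiency $c$} if
\begin{equation}\label{system}
\sum_{n=1}^N\ \bigcap_{i\in S_n}V_i=E
\end{equation}
whenever $S_1,\dots,S_N\subseteq[p]$ and each index lies in at most $g$ of these sets. This property survives extension of the field.

We will use a standard genericity argument. If vectors depend polynomially on some parameters, they span the ambient space on a Zariski-open set of parameters. Over $\overline{\mathbb F}_2$, finitely many nonempty open sets have a common point, and its coordinates lie in a finite field.

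\subsection{From a system to a scheme}
\begin{Lem}\label{scheme}
Suppose there is an $(N,g)$-system of $p$ subspaces with deficiency $c$, and $p(L+g)\le K$. Then the rate $N-1$ is achievable with caches that are linear functions of $F$ and have size
\[
M=\frac{K-cpg}{KL}.
\]
\end{Lem}

\emph{Proof}: We describe the two phases.
\begin{itemize}
\item \textbf{Placement Phase}: Choose $p$ groups of $g$ consecutive users, whose first members are cyclically at least $L+g$ apart. Group $i$ reads an \emph{arc} of $L+g-1$ caches. The arcs are disjoint, and each is followed by a \emph{free} cache, meaning one that lies in no arc.

Put $A_k=V_i$ if user $k$ is in group $i$, and $A_k=E$ otherwise. Put $I_j=V_i$ if cache $j$ is in arc $i$, and $I_j=E$ otherwise. Then $I_j\subseteq A_k$ whenever user $k$ reads cache $j$. We combine $L$ copies of every rotation of this pattern. In $\hat E=E^{\oplus KL}$, let
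\[
\hat A_k=\bigoplus_{s=1}^K A_{k+s}^{\oplus L},\qquad \hat I_j=\bigoplus_{s=1}^K I_{j+s}^{\oplus L}.
\]
Define $f(u)=1-cp(L+g-u)/K$. Then $\dim\hat A_k=f(L)\dim\hat E=Lz$, where $z$ is an integer independent of $k$.

Let $j_1<\dots<j_u$ be caches among $k,\dots,k+L-1$. We count the shifts $s$ for which some $j_a+s$ is free, according to the least such $a$. There are $K-p(L+g-1)$ shifts with $a=1$. For each $a\ge2$ there are at least $p$, namely those for which $j_a+s$ immediately follows an arc. Indeed, the earlier caches then lie in that arc. At most $p(L+g-u)$ shifts remain, and each loses at most a fraction $c$ of its summand. Therefore
\[
\dim\sum_{a=1}^u\hat I_{j_a}\ge f(u)\dim\hat E\ge uz.
\]
The second inequality holds because $f$ is affine and $f(0)\ge0$, so that $f(u)\ge\frac uLf(L)$.

Rado's theorem \cite{Rado} says that a finite family of subspaces has linearly independent representatives if every $v$ of its members span dimension at least $v$. Apply it to $z$ copies of each of $\hat I_k,\dots,\hat I_{k+L-1}$. We obtain $z$ vectors in each of these spaces that together form a basis of $\hat A_k$. By genericity, after extending the field, one choice of $z$ vectors in every $\hat I_j$ does this for all $k$.

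Regard $\hat E$ as the space of linear functionals on a file. As the characteristic is two, $e(F)=\sum_ne(W_n)$. Cache $j$ stores $e(F)$ for its $z$ vectors $e$. Thus $M=f(L)/L$, and user $k$ knows $e(F)$ for all $e\in\hat A_k$.

\item \textbf{Delivery Phase}: Fix a demand $d$. For a shift $s$, let $S_n$ be the set of groups that contain $k+s$ for some $k$ with $d(k)=n$. Each group lies in at most $g$ of the sets $S_n$. Applying \eqref{system} in every summand gives
\[
\sum_{n=1}^N\ \bigcap_{k:\,d(k)=n}\hat A_k=\hat E.
\]
So $\hat E$ has a basis in which each vector $e$ has a label $n(e)$ and is in $\hat A_k$ for all $k$ with $d(k)=n(e)$. For each basis vector $e$, the server sends $e(W_n)$ for all $n\ne n(e)$. The rate is $N-1$.

A user with $d(k)\ne n(e)$ receives $e(W_{d(k)})$ directly. A user with $d(k)=n(e)$ computes it from $e(F)$. Hence every user recovers its file. This is the delivery of \cite{CLK}, carried out in a basis that depends on $d$. \hfill$\blacksquare$
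\end{itemize}

The single subspace $V_1=0$ is an $(N,N-1)$-system of deficiency $1$, because some $S_n$ is empty. Lemma \ref{scheme} then gives $M=\frac{K-N+1}{KL}$ for $L\le K-N+1$. For larger $L$, the users ignore their extra caches. Hence, for all $N$,
\begin{equation}\label{basic}
M^*\le\max\Big\{\frac{K-N+1}{KL},\frac1K\Big\}\le\frac1L .
\end{equation}
This is the upper bound of Theorem \ref{few} for $N=2,3$.

\subsection{Four and five files}
The next lemma is a form of the Lefschetz property for joins of boundaries of simplices, which is known in every characteristic \cite[Cor.~3.5]{Murai}. We give a short proof that follows the edge-contraction argument there.

\begin{Lem}\label{poly}
Let $N\ge2$, $t\ge0$, and let $k_1,\dots,k_N\ge0$ satisfy $\sum_nk_n\le2t+N-1$. Over $\overline{\mathbb F}_2$, there are polynomials $f_1,\dots,f_N$ in $N-1$ variables, with $f_n$ a product of $k_n$ linear forms, whose ideal contains the space $P_t$ of forms of degree $t$.
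\end{Lem}

\emph{Proof}: We use induction on $N+t$. If some $k_n=0$, then $f_n=1$, and this covers $t=0$. If $N=2$, there is one variable and $\min_n k_n\le t$. So let $N\ge3$, $t\ge1$ and all $k_n\ge1$.

Let $\xi$ be the last variable. Take a linear form $\ell$, and products $f_1',f_2',f_3,\dots,f_N$ of $k_1-1,k_2-1,k_3,\dots,k_N$ linear forms. By induction and genericity, we can arrange that both of the following hold:
\begin{enumerate}
\item the ideal $(f_1',f_2',f_3,\dots,f_N)$ contains $P_{t-1}$;
\item modulo $\xi$, the $N-1$ forms $\ell f_1'f_2',f_3,\dots,f_N$ generate all forms of degree $t$.
\end{enumerate}
Indeed, the sums of degrees are at most $2(t-1)+N-1$ and $2t+N-2$, respectively. Put
\[
J_\varepsilon=\big(\xi f_1',\,(\xi+\varepsilon\ell)f_2',\,\ell f_1'f_2',\,f_3,\dots,f_N\big).
\]
By 1), $J_0$ contains $\xi P_{t-1}$. By 2), it then contains $P_t$. By openness, $J_\varepsilon\supseteq P_t$ for some $\varepsilon\ne0$. For this $\varepsilon$ the third generator is redundant, since
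\[
\varepsilon\ell f_1'f_2'=f_1'\cdot(\xi+\varepsilon\ell)f_2'-f_2'\cdot\xi f_1'.
\]
The other $N$ generators are the required products. \hfill$\blacksquare$

Now let $N\ge3$, $p=2t+N-1$ and $E=P_t$. Put $V_i=\ell_iP_{t-1}$ for nonzero linear forms $\ell_1,\dots,\ell_p$, with $P_{-1}=0$. The space $\bigcap_{i\in S}V_i$ contains all multiples of $\prod_{i\in S}\ell_i$ of degree $t$. By Lemma \ref{poly} and genericity, one choice of the $\ell_i$ satisfies \eqref{system} for all pairwise disjoint $S_1,\dots,S_N$. This is an $(N,1)$-system of deficiency
\begin{equation}\label{defi}
c=\frac{\binom{t+N-3}{N-3}}{\binom{t+N-2}{N-2}}=\frac{2N-4}{p+N-3}.
\end{equation}

For $N\in\{4,5\}$, take the largest $t$ with $p\le K/(L+1)$. It exists because $K\ge(N-1)(L+1)$, and it satisfies $p+2>K/(L+1)$. Then
\[
2N-4-cp=\frac{(2N-4)(N-3)}{p+N-3}\le\frac{12}{p+2}\le\frac{12(L+1)}K .
\]
Lemma \ref{scheme} now gives the remaining upper bound of Theorem \ref{few}.

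\subsection{Many files}
\begin{Lem}\label{ext}
Let $p$, $g$ and $D\le t\le m$ be positive integers with $pg\le ND$ and
\begin{equation}\label{cover}
\frac N{2D^2g}\Big(\frac{t-D}m\Big)^D\ge m.
\end{equation}
Then there is an $(N,g)$-system of $p$ subspaces with deficiency $1-t/m$.
\end{Lem}

\emph{Proof}: Put $r=\lceil N/(2D^2g)\rceil$. We begin with the usual random covering argument \cite{ES}. Choose $r$ independent uniform $D$-subsets of $[m]$. By \eqref{cover}, a fixed $t$-subset contains none of them with probability at most $e^{-m}$. Since $2^me^{-m}<1$, there are $D$-sets $Q_1,\dots,Q_r$ such that every $t$-subset contains one of them.

Let $E$ be the $t$-th exterior power of a space with basis $e_1,\dots,e_m$. For nonzero vectors $v_1,\dots,v_p$ of that space, let $V_i$ consist of the elements of $E$ of the form $v_i\wedge\omega$. Then $\dim V_i=\binom{m-1}{t-1}=\frac tm\dim E$. The space $\bigcap_{i\in S}V_i$ contains all multiples of $v_S=\bigwedge_{i\in S}v_i$ in $E$.

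Take $S_1,\dots,S_N$ with each index in at most $g$ sets. Their sizes sum to at most $ND$, so at least $N/(D+1)$ of them have size at most $D$. Each of these meets at most $D(g-1)$ others. Greedy selection therefore gives at least $N/((D+1)Dg)$, and hence $r$, pairwise disjoint sets of size at most $D$. Call them $S_1,\dots,S_r$.

For $n\in[r]$, let the $v_i$ with $i\in S_n$ be distinct vectors $e_a$ with $a\in Q_n$. This assignment is consistent because the sets are disjoint. Every basis monomial of $E$ is now a multiple of some $v_{S_n}$. Thus the open condition that the multiples of $v_{S_1},\dots,v_{S_r}$ span $E$ is nonempty. By genericity, one choice of the $v_i$ works for all families $S_1,\dots,S_N$. \hfill$\blacksquare$

Write
\begin{equation}\label{xy}
x=K/N,\qquad y=\ln\Lambda,\qquad\Gamma=x\ln\frac1{LM^*}.
\end{equation}
We prove $\Gamma\ge y-O(\ln y+y/x)$. By \eqref{basic}, $\Gamma\ge0$. We may therefore assume that $x\ge8$ and that $y$ exceeds a suitable absolute constant. Set
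\begin{align*}
x_0&=\min\{x,y^2\}, & D&=\lceil x_0\rceil,\\
m&=\lceil y^6e^{y/D}\rceil, & y_1&=y-\ln(4D^2m^2),\\
g&=\lceil mN/\Lambda\rceil, & t&=\lceil me^{-y_1/D}\rceil+D,
\end{align*}
and $p=\lfloor\min\{K/(L+g),\,Nx_0/g\}\rfloor$. Since $8\le D\le y^2+1$, for large $y$ we have
\[
m^2\le\Lambda,\qquad y_1\ge y/2,\qquad D(2D+3)\le y^6.
\]
Also $y/D\le y/x+1/y$, so $y_1=y-O(\ln y+y/x)$.

Clearly $p(L+g)\le K$ and $pg\le ND$. As $N\ge\Lambda$, we have $g\le2mN/\Lambda$. The left side of \eqref{cover} is thus at least $\Lambda e^{-y_1}/(4D^2m)=m$.

Next, $g\ge mL/x$, so
\[
\frac{Kg}{L+g}\ge\frac{Nx}{1+x/m}\ge\frac{Nx_0}{1+x_0/m}\ge Nx_0\Big(1-\frac Dm\Big).
\]
Rounding $p$ down lowers $pg$ by at most $g\le2N/m$. Hence $pg\ge Nx_0(1-\eta)$ with $\eta=(D+2)/m$. Put $v=y_1-1$. Then
\begin{align*}
\frac tm+\eta&\le e^{-y_1/D}+\frac{2D+3}m\\
&\le e^{-y_1/D}\Big(1+\frac{2D+3}{y^6}\Big)\le e^{-v/D}<1.
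\end{align*}
In particular $t\le m$ and $p\ge1$. Lemmas \ref{ext} and \ref{scheme} give
\[
LM^*\le1-\frac{x_0}x\big(1-e^{-v/D}\big).
\]

If $x\le y^2$, this reads $LM^*\le e^{-v/D}$, so $\Gamma\ge vx/D\ge v-y/x$. If $x>y^2$, then
\[
\Gamma\ge x(1-LM^*)\ge\frac{y^2}D\Big(v-\frac{v^2}{2D}\Big)\ge v-1.
\]
In both cases $\Gamma\ge y-O(\ln y+y/x)$, as required.

\section{Proof of Theorems \ref{large} and \ref{few}: Converse}
\subsection{From a scheme to a polymatroid}
We first show that every scheme with unit placement has the structure used in Section IV, with a polymatroid in place of dimension. The proof uses conditionally independent copies, as in \cite{ZY}.

\begin{Lem}\label{matroid}
Suppose $(M,N-1)$ is achievable under \eqref{unit}. Then there are a polymatroid $h$ on a finite set $\Omega$ with $h(\Omega)=1$, and sets $A_1,\dots,A_K\subseteq\Omega$, with the following properties. Here $G_S=\bigcap_{k\in S}A_k$.
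\begin{enumerate}
\item[(a)] If the users in $S$ together read $u$ caches, then $h(\bigcup_{k\in S}A_k)\le uM$.
\item[(b)] For every partition of $[K]$ into $N$ possibly empty sets, $h(G_{S_1}\cup\dots\cup G_{S_N})=1$.
\end{enumerate}
\end{Lem}

\emph{Proof}: Let $\mathcal D$ be the set of demands in which all files are requested. Given $Z$, draw independently for each $d\in\mathcal D$ a library $W^d$ from the conditional law of the library given $Z$. Let $X^d$ be the broadcast for the demand $d$ and the library $W^d$. Put $X=(X^d)_{d\in\mathcal D}$.

By Fano's inequality, $H(W^d|X^d,Z)=o(B)$. Hence
\[
NB-o(B)\le H(X^d)+H(Z)-I(X^d;Z).
\]
With $H(X^d)\le(N-1)B+o(B)$ and \eqref{unit}, this gives $H(Z)=B+o(B)$ and $I(X^d;Z)=o(B)$. Conditional independence gives $I(X;Z)\le\sum_dI(X^d;Z)$, so
\[
H(Z|X)=B+o(B).
\]

Let $\Omega=\mathcal D\times[N]$. Along a subsequence, the limits
\[
h(Q)=\lim\frac1BH\big((W^d_n)_{(d,n)\in Q}\,\big|\,X\big)
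\]
exist for all $Q\subseteq\Omega$, and they form a polymatroid. Each $W^d$ determines $Z$, while $(Z,X)$ determines all the $W^d$ up to entropy $o(B)$. Thus $h(\{d\}\times[N])=h(\Omega)=1$ for every $d\in\mathcal D$.

Put $A_k=\{(d,d(k)):d\in\mathcal D\}$. Given $X$, user $k$ decodes all the files indexed by $A_k$ from its caches. Fano's inequality gives (a).

If some $S_n$ in (b) is empty, then $G_{S_n}=\Omega$. Otherwise the partition defines a demand $d\in\mathcal D$ with $(d,n)\in G_{S_n}$ for all $n$. In both cases (b) follows. \hfill$\blacksquare$

By (b), $h(\bigcup_kA_k)=1$. So (a) gives $M\ge1/K$.

\subsection{Many files}
The next proof starts by passing to a minor of extremal density, a standard step in the theory of principal partitions \cite{Fuj}.

\begin{Lem}\label{tverberg}
Let $h$ be a polymatroid with $h(\Omega)=1$. Let $A_1,\dots,A_{nq}\subseteq\Omega$ satisfy $h(A_i)\le\mu$, and write $G_S=\bigcap_{i\in S}A_i$. Suppose $h(G_{S_1}\cup\dots\cup G_{S_n})=1$ for every partition of $[nq]$ into $n$ sets of size $q$. Then $\mu\ge n^{-1/q}$.
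\end{Lem}

\emph{Proof}: We may assume $\mu<1$. Among the sets $U$ with $h(\Omega|U)>0$, choose one that minimizes
\[
\lambda=\frac{\sum_ih(A_i|U)}{h(\Omega|U)}.
\]
Comparison with $U=\emptyset$ gives $\lambda\le nq\mu$. Put $h'=h(\cdot|U)$.

For every $Q\subseteq\Omega$, minimality gives $\sum_ih'(A_i|Q)\ge\lambda h'(\Omega|Q)$. This is trivially true also when $h'(\Omega|Q)=0$. By submodularity,
\[
\sum_ih'(A_i\cap Q)\le\sum_i\big(h'(A_i)-h'(A_i|Q)\big)\le\lambda h'(Q).
\]
Take $Q=G_S$ with $|S|=j<q$. Each $i\in S$ contributes $h'(G_S)$ to the left side, so
\[
\sum_{i\notin S}h'(G_{S\cup\{i\}})\le(\lambda-j)h'(G_S).
\]
Let $a_j$ be the mean of $h'(G_S)$ over the sets of size $j$. Then
\[
a_{j+1}\le\frac{\lambda-j}{nq-j}\,a_j\le\frac{\lambda}{nq}\,a_j\le\mu a_j .
\]

For each partition, the hypothesis and subadditivity give $h'(\Omega)\le\sum_jh'(G_{S_j})$. Averaging over partitions yields $a_0\le na_q\le n\mu^qa_0$. Since $a_0=h'(\Omega)>0$, the claim follows. \hfill$\blacksquare$

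We now use the overlap between neighbouring users. Fix $g\in[N]$, put $n=\lceil N/g\rceil$ and $q=\lfloor K/(gn)\rfloor$, and suppose $q\ge1$. Choose $nq$ disjoint blocks of $g$ consecutive users. Let $A_i'$ be the union of the sets $A_k$ of Lemma \ref{matroid} over block $i$. By (a), $h(A_i')\le(L+g-1)M$.

Partition the blocks into $n$ classes of size $q$. Let the $a$-th user of every block in class $j$ request the file $\min\{(j-1)g+a,N\}$, and let the users outside the blocks request any file. For each file there is then a class in which every block contains a user requesting it. So each set $G_{d^{-1}(\cdot)}$ lies in the intersection of the $A'_i$ over some class. By (b), the sets $A'_i$ satisfy the hypothesis of Lemma \ref{tverberg}. Therefore
\begin{equation}\label{conv}
(L+g-1)M^*\ge n^{-1/q}.
\end{equation}

Recall the notation \eqref{xy}. If $x<4$, take $g=N$, so that $n=1$. Since $N/L\le\Lambda$, we get $\Gamma\le4\ln(1+\Lambda)=O(y/x)$.

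If $x\ge4$, take $g=\lceil NL/K\rceil$. Then
\[
\frac{g-1}L\le\frac1x,\qquad n\le\Lambda+1,\qquad gn\le N\Big(1+\frac1\Lambda\Big).
\]
Hence $q+1>x/(1+1/\Lambda)$. This gives $q\ge x/2$ and $x/q\le1+1/\Lambda+3/x$. Now \eqref{conv} yields
\[
\Gamma\le1+\Big(1+\frac1\Lambda+\frac3x\Big)\ln(\Lambda+1)=y+O(1+y/x).
\]
This completes the proof of Theorem \ref{large}.

\subsection{At most five files}
Take $h$ and $A_1,\dots,A_K$ from Lemma \ref{matroid}, and put
\[
\Delta=\sum_kh(\Omega|A_k)\ge K(1-LM).
\]
Since $M\ge1/K$ is already known, it suffices to show that $\Delta\le1,2,4,6$ for $N=2,3,4,5$, respectively. We may add sets $A_k=\Omega$ until there are $K'\ge K$ sets in all. This changes neither $\Delta$ nor (b).

For $0\le j<K'$, let $\varphi(j)$ be the mean of $h(G_S|A_k)$ over all $k\in[K']$ and all $j$-sets $S\subseteq[K']\setminus\{k\}$. The function $\varphi$ is nonnegative and nonincreasing, and $\varphi(0)=\Delta/K'$. Submodularity gives $h(G_S|A_k)\le h(G_S)-h(G_{S\cup\{k\}})$. The means of the right side telescope, so
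\begin{equation}\label{tele}
\sum_{j=0}^{K'-1}\varphi(j)\le1.
\end{equation}

Fix $k$ and write $h_k=h(\cdot|A_k)$. By (b), every partition $T_1,\dots,T_{N-1}$ of $[K']\setminus\{k\}$ satisfies
\begin{equation}\label{rest}
h_k(\Omega)=h_k(G_{T_1}\cup\dots\cup G_{T_{N-1}}).
\end{equation}
Moreover $G_{T_1}\cap G_{T_i}=G_{T_1\cup T_i}$. Adding one set at a time, submodularity gives
\begin{equation}\label{star}
h_k\Big(\bigcup_{i=1}^rG_{T_i}\Big)\le\sum_{i=1}^rh_k(G_{T_i})-\sum_{i=2}^rh_k(G_{T_1\cup T_i}).
\end{equation}
In each case below, we average \eqref{rest} over $k$ and over the partitions with prescribed part sizes.

\emph{Case $N=2$.} We get $\varphi(0)=\varphi(K'-1)$. So $\varphi$ is constant, and \eqref{tele} gives $\Delta\le1$.

\emph{Case $N=3$.} Subadditivity gives $\varphi(0)\le\varphi(j)+\varphi(K'-1-j)$. Summing over $j$ gives $\Delta\le2$.

\emph{Case $N=4$.} Let $K'=2s+1$ and use the sizes $(j,s-j,s)$. Apply \eqref{star} to the first two parts, and subadditivity to the third. The two terms $\varphi(s)$ cancel, which leaves
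\[
\varphi(0)\le\varphi(j)+\varphi(s-j),\qquad 0\le j\le s.
\]
Summing gives $(s+1)\varphi(0)\le2$, that is,
\begin{equation}\label{four}
\Delta\le\frac{4K'}{K'+1}<4.
\end{equation}

\emph{Case $N=5$.} Let $K'=2s+1$ with $s=2m+1$, and use the sizes $(j,j,s-j,s-j)$. By \eqref{star} with $r=4$, after dropping the term $-2\varphi(s)$,
\[
\varphi(0)\le2\varphi(j)+2\varphi(s-j)-\varphi(2j),\qquad0\le j\le m.
\]
Let $\sigma=\sum_{i=0}^s\varphi(i)\le1$. Since $\varphi$ is nonincreasing, $\sum_{j=0}^m\varphi(2j)\ge\sigma/2$. Summing over $j$ gives $(m+1)\varphi(0)\le2\sigma-\sigma/2\le3/2$. As $K'<4(m+1)$, we obtain $\Delta<6$.

This completes the proof of Theorem \ref{few}.

\section{Examples}
The first example has parameters to which \cite{CLK} does not apply. The second shows the effect of a basis that depends on the demand.

\begin{ex}
Let $(N,K,L)=(2,4,2)$. Split each file into four subfiles $W_{n,j}$, and split $F_j=W_{1,j}\oplus W_{2,j}$ into halves $a_j$ and $b_j$. Place
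\[
Z_j=(a_j,\ b_{j+1},\ b_j\oplus a_{j+1}),
\]
so that $M=3/8$. From $Z_k$ and $Z_{k+1}$, user $k$ obtains $F_k$, $F_{k+1}$ and $F_{k+2}$. The server sends $W_{d(k),k-1}$ for each $k\in[4]$, at rate $1$. By Theorem \ref{few}, no unit placement reaches this rate with smaller caches.
\end{ex}

\begin{ex}
Let $(N,K,L)=(4,5,1)$. Split each file into three symbols over $\mathbb F_4$. Take five linear forms $\ell_1,\dots,\ell_5$, any three of them independent, and let $Z_k=\ell_k(F)$.

If some file is not requested, the server sends the other three. Otherwise three users request files that nobody else wants, and their forms are used as the basis. For $d=(1,2,3,4,4)$, the server sends the nine symbols $\ell_j(W_n)$ with $j\in[3]$ and $n\ne j$. Users $4$ and $5$ receive $W_4$ directly, and user $j\le3$ completes $W_j$ from $\ell_j(F)$.

The rate is $3$ with $M=1/3$, compared with $4/5$ in \cite{CLK} and $2/5$ in \eqref{basic}. By \eqref{four} with $K'=5$, this is optimal among unit placements. For $(N,K,L)=(4,15,2)$, the same five forms and Lemma \ref{scheme} give $M=7/18$. Here \cite{CLK} gives $7/15$, and our lower bound is $11/30$.
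\end{ex}

\section{Conclusions}
We studied the least cache size at which the rate $N-1$ can be reached when $N\le K$ and the caches jointly hold one file of information. We found it exactly for two and three files, and up to $O(1/K^2)$ for four and five files when $K\ge(N-1)(L+1)$. We also found the asymptotics of $\ln(LM^*)$ when $\min\{N,K/L\}$ and $K/N$ are large. In each case, linear functions of the parity file attain the stated bounds. The constant that follows $1,2,4,6$ at $N=6$ remains open, as does the trade-off when the caches may jointly hold more than one file.

\end{document}
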